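# An order barrier for updated factorization preconditioners of diagonally modified elliptic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia, De Simone, di Serafino and Morini precondition $A+\Delta$, with $\Delta$ diagonal positive semidefinite, by enlarging the pivots of a seed factorization $LDL^T$ and rescaling the columns of $L$. We study how good such updates can be when the seed and the new pivots may be chosen at any cost. We take $A=J^s$, where $J$ is the Dirichlet difference Laplacian on a cube with dyadic mesh size $h$. In two dimensions and for $1<s\le2$, a condition number bounded independently of $h$ and $\Delta$ is attainable if and only if $s<3/2$, that is, if and only if the order of the operator is less than three. For $3/2\le s\le2$, the optimal worst-case condition number is $h^{-(2s-3)+o(1)}$. This holds over all seeds in one dimension, and in two dimensions over a family of orderings containing the lexicographic, red–black and hierarchical ones. For arbitrary orderings in two or more dimensions and $3/2<s\le2$, we prove a polynomial lower bound with a smaller exponent. The upper bounds are attained by an explicit update of linear cost.

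**Key words.** Preconditioner updates, $LDL^T$ factorization, lower bounds, biharmonic operator, hierarchical basis.

**AMS subject classifications.** 65F08, 65F50, 65N22, 46E35.

## 1. Introduction

Many optimization methods generate linear systems

$$(A+\Delta_k)x_k=b_k,\qquad k=0,1,\dots, \tag{1.1}$$

in which a symmetric positive definite (SPD) matrix $A$ stays fixed while a diagonal positive semidefinite matrix $\Delta_k$ changes. Bellavia, De Simone, di Serafino and Morini [2] introduced a class of preconditioners for (1.1), called UFP. Its members start from one seed preconditioner $LDL^T$ for $A$, enlarge the pivots, and rescale the columns of $L$ accordingly. They are shown in [2] to be accurate for sufficiently small $\Delta_k$ and, under a further condition, to cluster eigenvalues when entries of $\Delta_k$ are sufficiently large.

In bound-constrained problems, small and large entries occur together. One would therefore like a condition number bound that holds for every $\Delta_k$ and, for discretized problems, for every mesh. The class leaves much freedom for this purpose, since neither the seed nor the pivots are prescribed. We ask whether this freedom is enough.

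Other updates of factorized preconditioners are given in [1, 4, 10], and later developments are surveyed in [3, 5]. Adding a diagonal matrix to a factor is also the idea behind the matching preconditioners of PDE-constrained optimization [13, 14]. For limited observations, the robust method of [9] works with a fourth-order operator instead. Truncated hierarchical bases are used for second-order obstacle problems in [8]. These works study particular preconditioners. We know of no earlier lower bound covering all seeds and all pivots in the class of [2].

We consider $A=J^s$, where $J$ is the difference Laplacian on a $p$-dimensional grid with mesh size $1/N$. The case $s=2$ is the least-squares matrix $J^TJ$. Let $\kappa_0$ be the condition number achieved by the seed on $A$. Our results are as follows.

- For $p\ge2$, $3/2<s\le2$ and any seed in any ordering, there is a modification on which every update has condition number at least $c\kappa_0^{-2}(N^{2s-3}/\log^2N)^{1/p}$. For $p=2$ and $s=3/2$, the bound is $c\kappa_0^{-2}\sqrt{\log N}$.
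- For $3/2\le s\le2$, the worst-case condition number is at least $cN^{2s-3}$ for every seed whose ordering is regular in the sense of section 3.1. For $p=1$, every ordering is regular.
- For $p\le2$ and $N$ a power of two, an explicit member of UFP with linear cost has bounded condition number if $p/2<s<3/2$. For $3/2\le s\le2$, the same construction gives $O(N^{2s-3+\varepsilon})$ for any $\varepsilon>0$.

The lower bounds use modifications supported on one grid hyperplane, and so make no claim about scalar shifts. The upper bound combines the hierarchical basis [12, 15] with row-sum compensation, as in modified incomplete factorizations [7]. Its proof uses the theorem of Bourdaud and Meyer [6] and Oswald [11] on the map $u\mapsto|u|$ in Sobolev spaces.

Section 2 sets up the problem, section 3 proves the lower bounds, and section 4 constructs the preconditioner. Section 5 states what remains open.

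### 1.1. Notations

The grid is $\Omega=\{1,\dots,N-1\}^p$, with $n=|\Omega|$ nodes. The matrix $J$ has diagonal entries $2p$ and entries $-1$ between neighbours. Its orthonormal eigenvectors are the tensor products of the vectors $v_i(t)=\sqrt{2/N}\sin(\pi it/N)$. The eigenvalue with frequency $\xi=\pi(i_1,\dots,i_p)/N$ is comparable to $|\xi|^2$.

Throughout, $A=J^s$ with $0<s\le2$. The results carry over, with different constants, to matrices spectrally equivalent to $J^s$. Positive constants $c,C$ depend only on $p$ and $s$, and $N$ is assumed sufficiently large.

We write $\|\cdot\|$ for the 2-norm, $\|x\|_M^2=x^TMx$, and $\preceq$ for the semidefinite order. The ratio of the extreme eigenvalues of $P^{-1}M$ is $\kappa(P,M)$. For $F\subset\Omega$, $x_F$ is the restriction of $x$ to $F$, and $I_F$ is the coordinate projection onto $F$. We fix a smooth function $\chi:\mathbb R^p\to[0,1]$ that equals 1 on $\{|u|_\infty\le1/2\}$ and is supported in $\{|u|_\infty<3/4\}$.

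## 2. The framework on a grid

**Definition 2.1.** *A seed consists of an ordering of $\Omega$ and a matrix $P_0=LDL^T$, where $L$ is unit lower triangular and $D$ is positive diagonal. An update of the seed is a matrix*

$$P=\tilde L\tilde D\tilde L^T,\qquad \tilde L=I+(L-I)S,\qquad S=D\tilde D^{-1}, \tag{2.1}$$

*where $\tilde D\succeq D$ is diagonal. An updating rule assigns an update $P(\Delta)$ to each diagonal $\Delta\succeq0$, with $P(0)=P_0$.*

Formula (2.1) is condition (A.3) of [2]. The class UFP also requires $\tilde D\succeq D+\Delta$, condition (A.1), and $\|\tilde D-D\|=O(\|\Delta\|)$, condition (A.2). Thus Definition 2.1 covers the whole class. The optional condition (A.4) asks that $\tilde D-D-\Delta$ be bounded independently of $\Delta$.

**Definition 2.2.** *The optimal worst-case condition number is*

$$\mathcal K=\inf_{\text{seed, rule}}\ \sup_{\Delta}\ \kappa(P(\Delta),A+\Delta).$$

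There is no restriction on sparsity or cost, so exact Cholesky factorizations are included. We put $\kappa_0=\kappa(P_0,A)$. Taking $\Delta=0$ shows that the supremum is at least $\kappa_0$.

We first describe the effect of an update on the triangular factor.

**Lemma 2.1.** *Let $R_0=D^{1/2}L^T$ and $R=\tilde D^{1/2}\tilde L^T$, so that $P_0=R_0^TR_0$ and $P=R^TR$. Then*

$$R=YR_0+X,\qquad X,Y\text{ diagonal},\qquad \|Y\|\le1, \tag{2.2}$$

*with $Y=S^{1/2}$ and $X=(\tilde D-D)\tilde D^{-1/2}$.*

*Proof.* Multiply $\tilde L^T=SL^T+I-S$ by $\tilde D^{1/2}$. □

The diagonal entries of $X$ are denoted by $X_y$. We shall estimate them with the following test functions.

**Lemma 2.2.** *Let $\lambda\ge1$, and let $\psi\in C^2(\mathbb R^p)$ vanish on the boundary of $[0,N]^p$ and outside a cube of side $2\lambda$. If $|\psi|\le C\lambda$ and $|\partial_i^2\psi|\le C/\lambda$ for all $i$, then the restriction of $\psi$ to $\Omega$ satisfies $\|\psi\|_A^2\le C\lambda^{p+2-2s}$.*

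*Proof.* We have $\|\psi\|^2\le C\lambda^{p+2}$ and $\|J\psi\|^2\le C\lambda^{p-2}$. Hölder's inequality in the eigenbasis gives $\|\psi\|_A^2\le\|\psi\|^{2-s}\|J\psi\|^s$. □

## 3. Lower bounds

In this section $3/2\le s\le2$. Multiplying $D$ and $\tilde D$ by a common constant, we may assume

$$A\preceq P_0\preceq\kappa_0A. \tag{3.1}$$

Fix $\nu\in\{-1,0,1\}^p$ with $\nu_1=1$. For an integer $t$ and $\delta\ge1$, let

$$F_t=\{y\in\Omega:\nu^Ty=t\},\qquad M=A+\delta I_{F_t}.$$

Given an update $P$, let $a$ and $b$ be the best constants in

$$aM\preceq P\preceq bM,$$

so that $\kappa(P,M)=b/a$.

A *triple* is a set of three nodes $z-e_1,z,z+e_1$ in $[N/4,3N/4]^p$. The one-dimensional Laplacian $J_1$ in the first variable commutes with $J$ and satisfies $0\preceq J_1\preceq J$. Hence

$$\sum_{\text{triples}}(x_{z-e_1}-2x_z+x_{z+e_1})^2\le\|Jx\|^2\le C\|x\|_A^2. \tag{3.2}$$

**Lemma 3.1.** *Every update satisfies $b\ge c$.*

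*Proof.* Take a triple disjoint from $F_t$, and let $y$ be its first node in the ordering. The vector $x=L^{-T}e_y$ equals 1 at $y$ and vanishes at all later nodes. By (3.1) and (3.2), the pivot at $y$ satisfies $d_y=\|x\|_{P_0}^2\ge c$. Thus $c\le\tilde d_y\le P_{yy}\le bA_{yy}\le Cb$. □

### 3.1. Regular orderings

**Definition 3.1.** *The hyperplane $F_t$ is exposed if at least $(N/8)^{p-1}$ triples have one node in $F_t$ and their other two nodes numbered after all of $F_t$. An ordering is regular if, for some $\nu$, at least $N/8$ hyperplanes $F_t$ are exposed.*

The following orderings are regular.

- Every ordering for $p=1$, because the first node of each triple is exposed.
- The lexicographic ordering, with $y_1$ as the slowest index and $\nu=e_1$.
- The red–black ordering and the ordering by antidiagonals for $p=2$, with $\nu=(1,1)^T$.
- Every ordering that numbers the nodes of $2\mathbb Z^p$ last, with $\nu=e_1$ and $t$ odd. This includes the hierarchical ordering of section 4.

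Nested dissection has at least one exposed hyperplane if its last separator consists of two adjacent central grid hyperplanes.

**Theorem 3.1.** *Suppose that $m\ge1$ hyperplanes $F_t$ are exposed in the ordering of the seed. Then, for one of them, every $\delta\ge1$ and every update $P$,*

$$\kappa(P,A+\delta I_{F_t})\ge\frac{c\,N^{2s-3}}{1+\kappa_0/m}. \tag{3.3}$$

*If the ordering is regular, every updating rule satisfies $\sup_\Delta\kappa(P(\Delta),A+\Delta)\ge cN^{2s-3}$.*

*Proof.* Let $y^c$ be the centre of $[0,N]^p$, and put

$$\phi(y)=\chi\big(2(y-y^c)/N\big),\qquad \psi_t(y)=(\nu^Ty-t)\phi(y),\qquad |t|\le pN.$$

Then $\phi=1$ on every triple and $\psi_t=0$ on $F_t$. By Lemma 2.2,

$$\|\phi\|_A^2\le CN^{p-2s},\qquad \|\psi_t\|_A^2\le CN^{p+2-2s}. \tag{3.4}$$

We first choose $t$. Since $\psi_t=\psi_0-t\phi$,

$$(R_0\psi_t)_y^2\le2(R_0\psi_0)_y^2+2p^2N^2(R_0\phi)_y^2.$$

The right-hand side is independent of $t$, and its sum over $y$ is at most $C\kappa_0N^{p+2-2s}$. Moreover, $\sum_{t\ne\nu^Ty}(\nu^Ty-t)^{-2}\le\pi^2/3$. Hence some exposed hyperplane satisfies

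$$\sum_{y\notin F_t}\frac{(R_0\psi_t)_y^2}{(\nu^Ty-t)^2}\le C\frac{\kappa_0}{m}N^{p+2-2s}. \tag{3.5}$$

This choice depends only on the seed.

Now consider any update. For $y\notin F_t$, applying (2.2) to $\psi_t$ gives

$$|X_y\phi(y)|\le\frac{|(R\psi_t)_y|+|(R_0\psi_t)_y|}{|\nu^Ty-t|}.$$

Also, $\|R\psi_t\|^2\le b\|\psi_t\|_A^2$. Let $U$ be the set of nodes numbered after all of $F_t$. Using (3.4), (3.5) and $m\le CN$, we obtain

$$\|(R\phi)_U\|^2\le2\|R_0\phi\|^2+2\sum_{y\notin F_t}X_y^2\phi(y)^2\le C\Big(b+\frac{\kappa_0}{m}\Big)N^{p+2-2s}. \tag{3.6}$$

Because $R$ is upper triangular and nonsingular, there is a vector $x$ with $x_U=\phi_U$ and $Rx=0$ outside $U$. It satisfies $\|Rx\|=\|(R\phi)_U\|$.

On a triple counted in Definition 3.1, with node $y\in F_t$, the second difference of $x$ has modulus at least $|1-x_y|$. We have $(1-x_y)^2+x_y^2\ge1/2$, and each node lies in at most three triples. Therefore (3.2) gives $\|x\|_M^2\ge cN^{p-1}$. Comparison with (3.6) yields

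$$a\le C(b+\kappa_0/m)N^{3-2s},$$

and (3.3) follows from Lemma 3.1.

For a regular ordering, use (3.3) if $\kappa_0\le N$. Otherwise take $\Delta=0$, since then $\kappa_0>N\ge N^{2s-3}$. □

### 3.2. Arbitrary orderings

Let $p\ge2$. An ordering may now have no exposed hyperplane, so we give an argument that does not depend on the ordering. We take $\nu=e_1$ and $N/4\le t\le3N/4$.

The *walls* are the hyperplane $\{y_1=t\}$ and the $2p$ hyperplanes bounding $[0,N]^p$. Let $\rho(y)$ be the distance from $y$ to the nearest wall. We first show that $b$ limits the size of $X$ away from $F_t$.

**Lemma 3.2.** *For $s<2$, every update satisfies*

$$\sum_yX_y^2\rho(y)^2\le C(b+\kappa_0)N^{p+2-2s}.$$

*For $s=2$, the same holds with an additional factor $\log N$.*

*Proof.* If $\psi$ vanishes on $F_t$, then (2.2) and (3.1) give

$$\|X\psi\|^2\le2(b+\kappa_0)\|\psi\|_A^2. \tag{3.7}$$

For $\lambda=1,2,4,\ldots\le N$, let $\Omega_\lambda$ consist of the nodes outside $F_t$ whose distance to the second nearest wall lies in $[\lambda,2\lambda)$. Such a node is within $2\lambda$ of two walls. These walls are orthogonal, or else $\lambda\ge N/16$. Hence $\Omega_\lambda$ is covered by $C(N/\lambda)^{p-2}$ cubes of side $\lambda/8$.

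In each cube that meets $\Omega_\lambda$, choose $z\in\Omega_\lambda$. If $\rho(z)\ge\lambda/4$, put

$$\psi(y)=\lambda\chi\big(4(y-z)/\lambda\big).$$

Otherwise, let $z'$ be the projection of $z$ onto its nearest wall, let $\ell(y)$ be the signed distance to that wall, and put

$$\psi(y)=\ell(y)\chi\big((y-z')/\lambda\big).$$

In both cases $\psi$ vanishes on all walls, and $|\psi|\ge\rho/2$ at the nodes of $\Omega_\lambda$ in the cube. By (3.7) and Lemma 2.2,

$$\sum_{y\in\Omega_\lambda}X_y^2\rho(y)^2\le C(b+\kappa_0)N^{p-2}\lambda^{4-2s}.$$

Summing over $\lambda$ completes the proof. □

Next we show that, for most $t$, the rows of $R_0$ near the walls have little influence on slowly varying data on $F_t$.

Call $(\tau,r)$ *admissible* if $\tau$ is a positive integer, $2\le r\le N^{1/2}$, and either $\tau=1$ or $\tau\le r\le N^{1/(p+1)}$. Put

$$Z_t=\{y\in\Omega:\rho(y)<\tau\},\qquad \Gamma=\{\omega\in\mathbb Z^{p-1}:N/(2r)<\omega_i\le N/r\ \text{ for all }i\}.$$

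Then $q=|\Gamma|\ge c(N/r)^{p-1}$. For $\omega\in\Gamma$, let $v_\omega$ be the corresponding tensor product of sine vectors, and define

$$\mu_{t,\omega}=e_t\otimes v_\omega,\qquad \zeta_{t,\omega}=R_0^{-T}\mu_{t,\omega},\qquad \beta_t=\frac{1}{q\tau r^{2s-2}}\sum_{\omega\in\Gamma}\|I_{Z_t}\zeta_{t,\omega}\|^2.$$

**Lemma 3.3.** *For each admissible pair, the mean of $\beta_t$ over the integers $t\in[N/4,3N/4]$ is at most a constant $C_1$.*

*Proof.* By (3.1), $\|R_0^{-T}\mu\|\le\|\mu\|_{A^{-1}}$. Fix $\omega$ and an integer $j$ with $|j|<\tau$. Expanding $e_t=\sum_iv_i(t)v_i$ gives

$$\sum_tI_{F_{t+j}}\zeta_{t,\omega}=\sum_i\Big(\sum_tv_i(t)I_{F_{t+j}}\Big)R_0^{-T}(v_i\otimes v_\omega).$$

The terms on the left have disjoint supports, and the matrices in parentheses have norm at most $\sqrt{2/N}$. Since $s>1$,

$$\sum_t\|I_{F_{t+j}}\zeta_{t,\omega}\|^2\le\frac CN\Big(\sum_{i\ge1}(i/N+1/r)^{-s}\Big)^2\le CNr^{2s-2}.$$

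Summing over $j$ and $\omega$, we see that the nodes near $F_t$ contribute at most $CN$ to $\sum_t\beta_t$.

The other nodes of $Z_t$ lie in a boundary layer that is independent of $t$ and has at most $2p(\tau-1)N^{p-1}$ nodes. The vectors $\mu_{t,\omega}$ are orthonormal, and $\|R_0^{-T}\mu\|\le Cr^s\|\mu\|$ on their span. Thus $\sum_{t,\omega}\zeta_{t,\omega}(y)^2\le Cr^{2s}$ at each node $y$. The layer contributes nothing if $\tau=1$, and at most $Cr^{p+1}\le CN$ otherwise. □

These estimates will be combined by counting dimensions. Let

$$V_0=\{x:x_{F_t}=0\},\qquad \gamma_y=\max\{x_y^2:x\in V_0,\ \|x\|_A=1\}.$$

**Lemma 3.4.** *Let $(\tau,r)$ be admissible, $\beta_t\le2C_1$ and $\delta\ge N$. Then every update satisfies*

$$a\le C\Big(\frac{\kappa_0^2\tau}{r}+\frac{H_\tau}{q}\Big),\qquad H_\tau=\sum_{\rho(y)\ge\tau}X_y^2\gamma_y. \tag{3.8}$$

*Proof.* Write $F=F_t$, $Z=Z_t$ and $T=\Omega\setminus Z$. Consider $\mu$ in the span of the vectors $\mu_{t,\omega}$, $\omega\in\Gamma$, and put $\zeta=R_0^{-T}\mu$.

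For $t\in[N/4,3N/4]$ we have $v_i(t)^2+v_{i+1}(t)^2\ge c/N$. Keeping only the frequencies $i\le N/r$ in the first variable gives

$$\|\zeta\|^2\ge\kappa_0^{-1}\mu^TA^{-1}\mu\ge c\kappa_0^{-1}r^{2s-1}\|\mu\|^2.$$

The quadratic form $\mu\mapsto\|\zeta_Z\|^2$ has trace at most $2C_1q\tau r^{2s-2}$. At least half of its eigenvalues are at most twice their mean. Hence, on a subspace of dimension at least $q/2$,

$$\|\zeta_Z\|^2\le\epsilon\|\zeta\|^2,\qquad \epsilon=C\kappa_0\tau/r. \tag{3.9}$$

Equip $V_0$ with the $A$-inner product, and define $B:V_0\to\mathbb R^T$ by $Bx=(R_0x)_T$. We claim that

$$\|Bx\|^2\le2\kappa_0\epsilon\|x\|_A^2 \tag{3.10}$$

on a subspace of dimension at least $|Z|-|F|+q/2$. Note that $\dim V_0=|Z|-|F|+|T|$ and $|T|\ge q$.

If $\epsilon>1/2$, then (3.10) holds on all of $V_0$ by (3.1). Otherwise, the vectors in (3.9) satisfy $\|\zeta_T\|^2\ge\|\zeta\|^2/2$. For $x\in V_0$ we have $\zeta^TR_0x=\mu^Tx=0$, so

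$$|\langle\zeta_T,Bx\rangle|=|\langle\zeta_Z,(R_0x)_Z\rangle|\le\sqrt{2\kappa_0\epsilon}\,\|\zeta_T\|\,\|x\|_A.$$

Thus $BB^*$ has at most $|T|-q/2$ eigenvalues above $2\kappa_0\epsilon$. The same is true of $B^*B$, which proves the claim.

The form $x\mapsto\|(Xx)_T\|^2$ on $V_0$ has trace $H_\tau$, so fewer than $q/2$ of its eigenvalues exceed $2H_\tau/q$. Intersecting subspaces and using (2.2), we obtain $V\subset V_0$ with $\dim V>|Z|-|F|$ and

$$\|(Rx)_T\|^2\le4(\kappa_0\epsilon+H_\tau/q)\|x\|_A^2,\qquad x\in V.$$

The space $V\oplus\mathbb R^F$ has dimension greater than $|Z|$. It therefore contains a nonzero vector $u=x+w$, with $x\in V$ and $w$ supported on $F$, such that $(Ru)_Z=0$. We have $\delta\|w\|^2\le\|u\|_M^2$, and hence $\|x\|_A\le C\|u\|_M$. Since $F\subset Z$, we also have $\|(Rw)_T\|^2\le\|R_0w\|^2\le C\kappa_0\|w\|^2$. Consequently,

$$a\|u\|_M^2\le\|Ru\|^2\le C(\kappa_0\epsilon+H_\tau/q+\kappa_0/\delta)\|u\|_M^2.$$

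This gives (3.8), because $\delta\ge N\ge r$. □

**Theorem 3.2.** *Let*

$$\Lambda=\begin{cases}(N^{2s-3}/\log^2N)^{1/p},& p\ge2,\ \ 3/2<s\le2,\\[2pt] \sqrt{\log N},& p=2,\ \ s=3/2.\end{cases}$$

*For every seed there is a hyperplane $F_t$ such that, for every $\delta\ge N$ and every update $P$,*

$$\kappa(P,A+\delta I_{F_t})\ge c\Lambda/\kappa_0^2.$$

*In particular, $\mathcal K\ge c\Lambda^{1/3}$.*

*Proof.* The sine expansion of $x\in V_0$ vanishes at the projection of a node $y$ onto its nearest wall. Subtracting the two values and applying the Cauchy–Schwarz inequality gives

$$\gamma_y\le CN^{-p}\sum_\xi\min\{1,\rho(y)|\xi|\}^2|\xi|^{-2s}, \tag{3.11}$$

where $\xi$ ranges over the frequencies of $J$.

Suppose first that $s>3/2$. Take $\tau=1$ and $r=\Lambda$, and use Lemma 3.3 to choose $t$ with $\beta_t\le C_1$. Since $p\ge2$ and $s\le2$, (3.11) gives $\gamma_y\le C\rho(y)^2\log N$. By Lemma 3.2,

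$$H_1/q\le C(b+\kappa_0)N^{3-2s}r^{p-1}\log^2N=C(b+\kappa_0)/\Lambda.$$

Now let $p=2$ and $s=3/2$. Consider the admissible pairs $(\tau,\Lambda\tau)$, where $\tau\le N^{1/4}$ is a power of two. By Lemma 3.3, there is a $t$ for which $\beta_t\le2C_1$ for at least half of these pairs. This $t$ depends only on the seed. Here (3.11) gives $\gamma_y\le C\rho(y)$, so for any update

$$\sum_\tau\tau H_\tau\le C\sum_yX_y^2\rho(y)^2\le C(b+\kappa_0)N.$$

One of the pairs with $\beta_t\le2C_1$ therefore has $\tau H_\tau\le C(b+\kappa_0)N/\log N$. Since $q\ge cN/(\Lambda\tau)$, we again obtain $H_\tau/q\le C(b+\kappa_0)/\Lambda$.

In both cases Lemma 3.4 gives $a\le C(b+\kappa_0^2)/\Lambda$, and Lemma 3.1 yields the first assertion. The second follows from $\max\{\kappa_0,\Lambda/\kappa_0^2\}\ge\Lambda^{1/3}$. □

**Remark 3.1.** This proof uses only (2.2), (3.1) and $b\ge c$. These properties also hold for $s=2$, $R_0=J$ and $R=J+X$, because the off-diagonal entries give every column of $R$ norm at least one. Thus, for $p\ge2$, a suitable $t$ and $\delta\ge N$, every nonsingular matching preconditioner $(J+X)^T(J+X)$ with diagonal $X$ has condition number at least $c(N/\log^2N)^{1/p}$ on $J^TJ+\delta I_{F_t}$.

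## 4. A low-cost preconditioner

Let $p\in\{1,2\}$ and $p/2<s<3/2$, and let $N$ be a power of two. The *level* $j(y)$ of a node is the largest $j$ with $y\in2^j\mathbb Z^p$. We number the nodes by increasing level.

Let $(Wx)_y=\sum_zw_{yz}x_z$ be the value at $y$ of the multilinear interpolant of $x$ from the grid $2^{j(y)+1}\mathbb Z^p$, with zero boundary values. The matrix $W$ is nonnegative and strictly upper triangular, with row sums at most one. The seed is

$$L=I-W^T,\qquad d_y=2^{(p-2s)j(y)}. \tag{4.1}$$

For $\Delta=\operatorname{diag}(\delta_y)$, the pivots are computed in one pass:

$$g_z=\delta_z+\sum_yw_{yz}f_y,\qquad \tilde d_z=d_z+g_z,\qquad f_z=\frac{d_zg_z}{d_z+g_z}. \tag{4.2}$$

This is the recurrence for the second preconditioner of [2], with the squared entries of $L$ replaced by their absolute values.

Each row of $W$ has at most $2^p$ nonzeros, so building and applying the preconditioner costs $O(n)$. Conditions (A.1), (A.2) and (A.4) follow from the entrywise inequalities $\delta\le g\le L^{-1}\delta$ and $g-\delta\le W^Td$. Hence the preconditioner belongs to UFP.

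We need two facts about Sobolev norms. For a $2N$-periodic function $v=\sum_\xi\hat v_\xi e^{\mathrm i\xi^Ty}$, put

$$[v]_s^2=(2N)^p\sum_\xi|\xi|^{2s}|\hat v_\xi|^2.$$

First, the sine interpolant $u$ of a grid vector $x$ satisfies $[u]_s\le C\|x\|_A$. Second, by [6, 11], for $0<s<3/2$ and all real $v\in H^s(\mathbb R^p)$,

$$\|\,|v|\,\|_{H^s(\mathbb R^p)}\le C\|v\|_{H^s(\mathbb R^p)}.$$

Multiplication by a smooth nonnegative cutoff transfers this inequality to a fixed torus. Rescaling the period, and using that $u$ has mean zero, gives

$$[\,|u|\,]_s\le C[u]_s\le C\|x\|_A. \tag{4.3}$$

Let $B_y$ be the closed cube with centre $y$ and half-side $2^{j(y)}$, and let $2B_y$ be its concentric double. Denote by $E_y(v)$ the error of best uniform approximation of $v$ on $2B_y$ by affine functions. The next two lemmas are classical in multilevel theory [12, 15]. We include proofs for the present setting.

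**Lemma 4.1.** *Every continuous $2N$-periodic function $v$ satisfies $\sum_yd_yE_y(v)^2\le C[v]_s^2$.*

*Proof.* Assume $[v]_s<\infty$. Up to a constant, write $v=\sum_{i\in\mathbb Z}v^{(i)}$, where $v^{(i)}$ contains the frequencies $2^{-i}\le|\xi|<2^{1-i}$. The series converges uniformly because $s>p/2$. Put $\alpha_i=2^{-is}\|v^{(i)}\|_{L^2}$, with the norm taken over one period, so that $\sum_i\alpha_i^2\le[v]_s^2$.

Let $j(y)=j$. For $i\ge j$, the Bramble–Hilbert lemma gives

$$E_y(v^{(i)})^2\le C2^{(4-p)j}\int_{2B_y}|\nabla^2v^{(i)}|^2.$$

For $i<j$, Sobolev's inequality on subcubes of side $2^i$ gives

$$E_y(v^{(i)})^2\le C2^{-pi}\int_{2B_y}\big(|v^{(i)}|^2+2^{4i}|\nabla^2v^{(i)}|^2\big).$$

The cubes of one level have bounded overlap, and $E_y$ is a seminorm. Therefore

$$\Big(\sum_{j(y)=j}d_yE_y(v)^2\Big)^{1/2}\le C\sum_{i\ge j}2^{-(2-s)(i-j)}\alpha_i+C\sum_{i<j}2^{-(s-p/2)(j-i)}\alpha_i.$$

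Young's convolution inequality completes the proof. □

**Lemma 4.2.** *The seed (4.1) satisfies $cA\preceq P_0\preceq CA$.*

*Proof.* Put $\eta=x-Wx$, so that $x^TP_0x=\sum_yd_y\eta_y^2$. Interpolation reproduces affine functions, and the sine interpolant $u$ vanishes on the boundary. Hence $|\eta_y|\le2E_y(u)$, and Lemma 4.1 gives the upper bound.

For the lower bound, write $x=\sum_jx^{(j)}$, where $x^{(j)}=\sum_{j(y)=j}\eta_y\varphi_j(\cdot-y)$ and $\varphi_j$ is the tensor hat function of half-width $2^j$. Put $\mathcal E_j=\sum_{j(y)=j}d_y\eta_y^2$.

After odd periodic extension, $x^{(j)}$ is the convolution of $\varphi_j$ with a vector supported on $2^j\mathbb Z^p$. The Fourier transform of that vector has period $2\pi/2^j$, while

$$|\hat\varphi_j(\xi)|\le C2^{pj}\prod_i(1+2^j|\xi_i|)^{-2},\qquad \xi\in[-\pi,\pi]^p.$$

For $0\le\sigma<3/2$, the series $\sum_{k\in\mathbb Z^p}(1+|k|)^{2\sigma}\prod_i(1+|k_i|)^{-4}$ converges. Parseval's identity thus gives

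$$\|x^{(j)}\|_{J^\sigma}^2\le C_\sigma2^{2(s-\sigma)j}\mathcal E_j.$$

Fix $\epsilon>0$ with $0<s-\epsilon$ and $s+\epsilon<3/2$. For $i\le j$,

$$|(x^{(i)})^TAx^{(j)}|\le\|x^{(i)}\|_{J^{s-\epsilon}}\|x^{(j)}\|_{J^{s+\epsilon}}\le C2^{-\epsilon(j-i)}\sqrt{\mathcal E_i\mathcal E_j}.$$

Summation gives $x^TAx\le C\sum_j\mathcal E_j$. □

We now show that the update preserves this equivalence for every modification.

**Theorem 4.1.** *Let $p\in\{1,2\}$, $p/2<s<3/2$, and let $N$ be a power of two. For every diagonal $\Delta\succeq0$, the preconditioner defined by (2.1), (4.1) and (4.2) satisfies*

$$c(A+\Delta)\preceq P\preceq C(A+\Delta).$$

*Proof.* Put $\theta_y=d_y/\tilde d_y$. Then $f_y=\theta_yg_y\le d_y$ and $X_y^2=(1-\theta_y)g_y$. Expanding the squares gives

$$x^TPx=\sum_y\tilde d_y\big(x_y-\theta_y(Wx)_y\big)^2=x^TP_0x+\sum_yg_yx_y^2-\sum_yf_y(Wx)_y^2.$$

Since $(Wx)_y^2\le\sum_zw_{yz}x_z^2$, (4.2) shows that the last sum is at most $\sum_z(g_z-\delta_z)x_z^2$. Thus $P\succeq P_0+\Delta$, and Lemma 4.2 gives the lower bound.

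By (2.2), $P\preceq2P_0+2X^2$. It remains to bound $\|Xx\|^2$. Let $u$ be the sine interpolant of $x$, and put

$$m_y=\min_{B_y}u^2,\qquad E_y=E_y(|u|).$$

There is an affine function $\ell$ with $|u|\le\ell\le|u|+2E_y$ on $2B_y$. Being nonnegative on $2B_y$, it satisfies $\max_{B_y}\ell\le3\min_{B_y}\ell$. Hence

$$\max_{B_y}u^2\le18m_y+72E_y^2. \tag{4.4}$$

If $w_{yz}>0$, then $z\in B_y\subset B_z$. Therefore the quantity

$$Q_z=\delta_zx_z^2+\sum_yw_{yz}f_ym_y$$

satisfies $Q_z\ge g_zm_z$, and so $f_zm_z\le\theta_zQ_z$. The row sums of $W$ are at most one, which gives $\sum_zQ_z\le x^T\Delta x+\sum_y\theta_yQ_y$. Equivalently,

$$\sum_z(1-\theta_z)Q_z\le x^T\Delta x. \tag{4.5}$$

By (4.2) and (4.4),

$$g_zx_z^2\le18Q_z+72\sum_yw_{yz}d_yE_y^2.$$

Multiply by $1-\theta_z$ and sum over $z$. Using (4.5), Lemma 4.1 and (4.3), we obtain

$$\|Xx\|^2\le18\,x^T\Delta x+72\sum_yd_yE_y^2\le18\,x^T\Delta x+C\,x^TAx.\qquad□$$

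Together with section 3, this identifies the threshold and the growth exponent.

**Theorem 4.2.** *Let $N$ range over the powers of two.*

*(i) For $p=2$ and $1<s\le2$, $\mathcal K$ is bounded independently of $N$ if and only if $s<3/2$.*

*(ii) For $p=1$, $3/2\le s\le2$ and every $\varepsilon>0$,*

$$cN^{2s-3}\le\mathcal K\le C_\varepsilon N^{2s-3+\varepsilon}.$$

*The same bounds hold for $p=2$ when the infimum defining $\mathcal K$ is restricted to regular orderings.*

*Proof.* Part (i) follows from Theorems 3.2 and 4.1. The lower bounds in (ii) follow from Theorem 3.1.

For the upper bound, assume $\varepsilon<1$ and apply Theorem 4.1 to $J^{s'}$, with $s'=(3-\varepsilon)/2$. The ordering of this seed is regular. The spectrum of $J$ lies in $[cN^{-2},C]$, so

$$c(A+\Delta)\preceq J^{s'}+\Delta\preceq CN^{2s-3+\varepsilon}(A+\Delta).\qquad□$$

**Remark 4.1.** With the seed (4.1), neither preconditioner proposed in [2] satisfies the conclusion of Theorem 4.1. They correspond to replacing $w_{yz}$ in (4.2) by $0$ and by $w_{yz}^2$, respectively.

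To see this, take $\Delta=\alpha I$. For fixed $z$, the squares $w_{yz}^2$ over one level sum to at most $(3/2)^p-1$. Induction gives $g_y\le\alpha(3/2)^{pj(y)}$ for both rules. Since $X_y^2\le g_y(g_y/d_y)^{1/10}$, summing over the levels yields $\sum_yX_y^2\le C\alpha^{11/10}N^p$. For the function $\phi$ in (3.4), Lemma 2.2 then gives

$$\phi^TP\phi\le C(N^{-2s}+\alpha^{11/10})N^p,\qquad \phi^T(A+\alpha I)\phi\ge c\alpha N^p.$$

On the other hand, $P_{yy}\ge1$ at level zero. The choice $\alpha=N^{-20s/11}$ gives $\kappa(P,A+\alpha I)\ge cN^{2s/11}$.

## 5. Conclusions

For the two-dimensional operators $J^s$ of order strictly between two and three, the framework of [2] contains a linear-cost preconditioner whose condition number is bounded for all dyadic meshes and all nonnegative diagonal modifications. For orders from three to four, no seed, ordering or choice of pivots has this property. For the least-squares matrix $J^TJ$, the best worst-case condition number over regular orderings is $h^{-1+o(1)}$.

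We have not determined the optimal exponent over all orderings in dimension $p\ge2$, where Theorem 3.2 is weaker than Theorem 3.1. The upper bounds are proved only for $p\le2$. Finally, the lower bounds concern condition numbers and do not by themselves bound conjugate gradient iteration counts from below.

## References

[1] S. Bellavia, V. De Simone, D. di Serafino, and B. Morini, *Efficient preconditioner updates for shifted linear systems*, SIAM J. Sci. Comput., 33 (2011), pp. 1785–1809.

[2] S. Bellavia, V. De Simone, D. di Serafino, and B. Morini, *A preconditioning framework for sequences of diagonally modified linear systems arising in optimization*, Pubblicazione 2/2011, Dipartimento di Energetica, Università di Firenze; SIAM J. Numer. Anal., 50 (2012), pp. 3280–3302.

[3] S. Bellavia and M. Porcelli, *Preconditioning issues in the numerical solution of nonlinear equations and nonlinear least squares*, Pesquisa Operacional, 34 (2014).

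[4] M. Benzi and D. Bertaccini, *Approximate inverse preconditioning for shifted linear systems*, BIT, 43 (2003), pp. 231–244.

[5] L. Bergamaschi, *A survey of low-rank updates of preconditioners for sequences of symmetric linear systems*, Algorithms, 13 (2020), article 100.

[6] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991), pp. 351–360.

[7] I. Gustafsson, *A class of first order factorization methods*, BIT, 18 (1978), pp. 142–156.

[8] R. H. W. Hoppe and R. Kornhuber, *Adaptive multilevel methods for obstacle problems*, SIAM J. Numer. Anal., 31 (1994), pp. 301–323.

[9] K.-A. Mardal, B. F. Nielsen, and M. Nordaas, *Robust preconditioners for PDE-constrained optimization with limited observations*, arXiv:1506.06494.

[10] G. Meurant, *On the incomplete Cholesky decomposition of a class of perturbed matrices*, SIAM J. Sci. Comput., 23 (2001), pp. 419–429.

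[11] P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin., 33 (1992), pp. 57–66.

[12] P. Oswald, *Multilevel Finite Element Approximation*, Teubner, Stuttgart, 1994.

[13] J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numer. Linear Algebra Appl., 19 (2012), pp. 816–829.

[14] M. Porcelli, V. Simoncini, and M. Tani, *Preconditioning of active-set Newton methods for PDE-constrained optimal control problems*, arXiv:1407.1144.

[15] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986), pp. 379–412.
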